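\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\renewcommand{\Re}{\Real}
\renewcommand{\Im}{\Imag}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{The largest eigenvalue of Gaussian block band matrices at the critical band width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Hermitian block tridiagonal matrix with $L$ diagonal blocks of size $n \times n$, open boundary conditions, and independent standard complex Gaussian entries in the band (real on the diagonal). We find the limit law of its largest eigenvalue in the critical regime $L \sim \mathrm{const} \cdot n^{1/5}$, where the band width is of order $N^{5/6}$ for $N = nL$. The law is a Fredholm determinant built from the Stokes multiplier of the cubic oscillator. The proof treats block Gaussian elimination as a chain of transformations of polynomial ensembles. The resulting scalar operator commutes with a differential operator, and this solves the problem already for finite $n$ and $L$.
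\end{abstract}

\maketitle

\section{Block band matrices}

Let $D_1, \ldots, D_L$ be $n \times n$ GUE matrices with density proportional to $e^{-\frac12 \Tr D^2}$, and let $G_1, G_2, \ldots$ be $n \times n$ complex Ginibre matrices, all independent. The matrix
\begin{equation} \label{model}
H = \begin{pmatrix} D_1 & G_1 & & \\ G_1^* & D_2 & \ddots & \\ & \ddots & \ddots & G_{L-1} \\ & & G_{L-1}^* & D_L \end{pmatrix}
\end{equation}
is the one-dimensional Wegner orbital model \cite{Weg} in which all entries in the band have variance one. Its size is $N = nL$, and we write $\lmax$ for its largest eigenvalue. The regime $L \asymp n^{1/5}$, that is $n \asymp N^{5/6}$, is the critical one for the edge of the spectrum.

The limit law is described by the cubic oscillator
\begin{equation} \label{cubic}
y'' = (x^3 - s x + z)\, y .
\end{equation}
By \cite{Sib} there is a unique solution $y_0(x;s,z)$, entire in all variables, with
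$y_0 \sim x^{-3/4} \exp(-\frac25 x^{5/2} + s x^{1/2})$ as $x \to \infty$ in $|\arg x| < 3\pi/5$. With $\eta = e^{2\pi i/5}$, further solutions are
\[ y_k(x;s,z) = e^{-3\pi i k/10} \, y_0(\eta^{-k} x; \eta^{-2k} s, \eta^{2k} z). \]
The Stokes multiplier is the entire function $\cC(s,z)$ defined by
\[ y_1 - y_{-1} = -i \, \cC(s,z) \, y_0 . \]
For fixed real $s$ we put
\[ \cC(z) = \cC(s,z), \qquad \cC_{\pm}(z) = \cC(\eta^{\mp 2} s, \eta^{\pm 2} z), \qquad \cR = \cC_+ \cC_- , \]
and, with any sufficiently large $M > 0$,
\begin{equation} \label{gpm}
g_+(t) = \frac{1}{2\pi i} \int_{M - i\infty}^{M + i \infty} \frac{e^{tz}}{\cR(z)} \, dz, \qquad
g_-(t) = \frac{1}{2\pi i} \int_{-M - i\infty}^{-M + i \infty} \frac{e^{-tz}}{\cC(z)} \, dz .
\end{equation}
Finally, for $\ell > 0$,
\begin{equation} \label{Fdef}
F_\ell(s) = \det(I - K_s)_{L^2(0,\ell)}, \qquad
K_s(t,t') = \int_0^{\min(t,t')} g_+(t-u) \, g_-(t'-u) \, du .
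\end{equation}

\begin{theorem} \label{main}
Let $H$ be given by \eqref{model}, and let $n, L \to \infty$ in such a way that $L \, (3/(8n))^{1/5} \to \ell \in (0,\infty)$. Then for every $s \in \mathbb R$,
\begin{equation} \label{limit}
\mathbb P \left( \frac{\lmax}{\sqrt{3n}} \leq 2 + \frac{s}{(12 \, n^4)^{1/5}} \right) \to F_\ell(s).
\end{equation}
Moreover, $F_\ell$ is a continuous probability distribution function.
\end{theorem}

\section{Known results}

\subsection{The edge of a band matrix}
Sodin \cite{Sod} located the threshold $N^{5/6}$ for periodic band matrices with unimodular entries. For larger band width $W$ the extreme eigenvalues follow the Tracy--Widom law, while for smaller $W$ the edge has the scale $W^{-4/5}$. Liu and Zou \cite{LZ1,LZ2} extended the moment method to more general models, among them Wegner orbital models on a torus. They describe the critical regime by expansions in diagrams. We are not aware of an earlier closed formula for the critical law of the largest eigenvalue in any band model.

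A continuous relative of \eqref{model} is the Schr\"odinger operator with matrix white noise. Its Riccati flow is Dyson's Brownian motion in a cubic potential, studied in \cite{AD}. Fyodorov and Le Doussal \cite{FLD} fermionized this flow, and they conjecture that the resulting one-point function at the edge is also that of narrow band matrices. Proposition \ref{transfer} below is a discrete counterpart of that reduction, and it is close to the chain of matrices of \cite{EM}.

\subsection{Two transformations}
A polynomial ensemble is a density proportional to $\Delta_n(x) \det[f_k(x_j)]$, where $\Delta_n$ is the Vandermonde determinant. Kuijlaars \cite{Kui} showed that many operations on random matrices act on such a density through one scalar operator, applied to each $f_k$. We need two of these operations, in dual form. For functions $h = (h_1, \ldots, h_n)$ and a Hermitian matrix $X$ with eigenvalues $x_j$, let
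\[ \Psi_h(X) = \frac{\det[h_k(x_j)]_{j,k=1}^n}{\Delta_n(x)}, \]
extended by continuity if $h$ is smooth. Let $\gamma$ be the standard normal density and $Z_n = \prod_{k=0}^{n-1} k!$. If $D$ is a GUE matrix, $G$ is a square Ginibre matrix and the $h_k$ have polynomial growth, then
\begin{align}
\mathbb E \, \Psi_h(X + D) & = \Psi_{\gamma \ast h}(X), \label{GUE} \\
\mathbb E \, \Psi_h(G^* X G) & = Z_n^{-1} \Psi_{\tilde h}(X) \quad \text{for } X > 0, \qquad \tilde h_k(x) = \int_0^\infty e^{-u} h_k(ux) \, du. \label{Gin}
\end{align}
These follow from the eigenvalue densities in \cite{Joh} and \cite{KuSt} by the Andreief identity, see also \cite{CKW} and \cite[Theorem 2.1]{Kui}.

\subsection{The cubic oscillator} \label{sec:cubic}
The definitions give $y_{\pm 2} = y_0 \mp i \, \cC_\pm y_{\pm 1}$, and the asymptotics give the Wronskians $W(y_0, y_{\pm1}) = 2$ and $W(y_{-2}, y_2) = 2i$. Hence
\begin{equation} \label{Ddef}
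\cD := 1 - \cC \cR = - \cC_+ - \cC_- .
\end{equation}
For each complex $s$, the function $\cC(s,\cdot)$ has order $5/6$. Its zeros satisfy $z_k / k^{6/5} \to c$, where $c>0$ is independent of $s$, see \cite[Theorem 29.1]{Sib}. By the asymptotics of canonical products \cite{Lev}, there is $\beta > 0$ such that
\begin{equation} \label{Casym}
\begin{aligned}
\log \cC(z) & \sim \beta (-z)^{5/6}, && |\arg(-z)| < \pi, \\
\log \cC_+(z) & \sim \beta e^{-\pi i/6} z^{5/6}, && -4\pi/5 < \arg z < 6\pi/5, \\
\log \cR(z) & \sim \sqrt3 \, \beta z^{5/6}, && |\arg z| < 4\pi/5,
\end{aligned}
\end{equation}
uniformly in closed subsectors. Thus the integrals \eqref{gpm} converge and vanish for $t \leq 0$, and $\cD \to \infty$ in vertical strips. On the real line $\cD = -2 \Re \cC_+$. Therefore $\cD$ has infinitely many zeros on each half-axis, and it is unbounded as $z \to +\infty$.

\subsection{Plan}
Section \ref{sec:schur} expresses $\mathbb P(\lmax < E)$ through a scalar integral operator. In Section \ref{sec:ode} we diagonalize this operator and obtain an $n \times n$ Hankel determinant, see Theorem \ref{Hankel}. Sections \ref{sec:stokes} and \ref{sec:zeros} study the entire functions that appear there. In Section \ref{sec:fredholm} the Hankel determinant is turned into a Fredholm determinant, whose limit is taken in Section \ref{sec:limit}. Section \ref{sec:tails} shows that no mass is lost in the limit.

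\section{Schur complements} \label{sec:schur}

Fix $E > 0$. For a function $h$ on $(0,\infty)$ with $h(v) = O(1 + v^{n-1})$ we put
\begin{equation} \label{Tdef}
(Th)(w) = \int_0^\infty \gamma(E - w - x) \, x^n \int_0^\infty e^{-xv} h(v) \, dv \, dx .
\end{equation}
Then $Th$ is entire and satisfies the same bound. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$, and let $\Pi h \in \mathcal P_n$ be the Taylor polynomial of $h$ at $0$.

\begin{proposition} \label{transfer}
We have $\mathbb P(\lmax < E) = Z_n^{-L} \det (\Pi T^L |_{\mathcal P_n})$.
\end{proposition}

\begin{proof}
Put $W_0 = 0$, $S_j = E - W_{j-1} - D_j$ and $W_j = G_j^* S_j^{-1} G_j$. The $S_j$ are the successive Schur complements of $E - H$. So $\lmax < E$ if and only if $S_1, \ldots, S_L > 0$.

The substitutions $X \mapsto X^{-1}$ and $X \mapsto E - X$ in $\Psi_h$ replace $h_k(x)$ by $x^{n-1} h_k(1/x)$ and $h_k(E-x)$, respectively, each with a sign $(-1)^{n(n-1)/2}$. Multiplication by $1_{X>0}$ replaces $h_k$ by $1_{x>0} h_k$. Together with \eqref{GUE} and \eqref{Gin} this gives
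\[ \mathbb E \left[ 1_{S_j > 0} \Psi_h(W_j) \mid W_{j-1} \right] = Z_n^{-1} \Psi_{Th}(W_{j-1}). \]
We apply this $L$ times, starting from $h_k(w) = w^{k-1}$, for which $\Psi_h = 1$. The value of $\Psi_{T^L h}$ at $W_0 = 0$ is the determinant of the Taylor coefficients.
\end{proof}

\section{A commuting differential operator} \label{sec:ode}

We diagonalize $T$ by the device of Slepian and Pollak \cite{SP}. This is where the equality of the variances in \eqref{model} is used. Let
\[ \cL q = -(\partial_w + w - E)(w q') + \left( (n-1) w + \tfrac12 E \right) q , \]
and let $q_\lambda(w) = \sum_k u_k(\lambda) w^k$ be the entire solution of $\cL q = \lambda q$ with $q_\lambda(0) = 1$. Then
\[ (k+1)^2 u_{k+1} + \left(\lambda - (k + \tfrac12) E \right) u_k - (n-k) u_{k-1} = 0, \]
so that $u_k$ is a polynomial of degree $k$. Let $\chi$ be the monic multiple of $u_n$. Its zeros $\mu_1, \ldots, \mu_n$ are the values of $\lambda$ for which $q_\lambda \in \mathcal P_n$, and then $q_\lambda$ has degree exactly $n-1$. The zeros are simple for large $E$, and hence for all but finitely many $E$. \emph{We assume from now on that they are simple.}

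For $U = e^{(w-E)^2/4} q_\lambda$ the equation becomes
\begin{equation} \label{SL}
-(w U')' + V(w) U = \lambda U, \qquad V(w) = w \left( \tfrac14 (w-E)^2 + n \right).
\end{equation}
This is a form of the quasi-exactly solvable sextic oscillator \cite{Tur}. For $|k| \leq 2$ it has a unique solution $Y_k$ on the Riemann surface of $\log w$ with
\[ Y_k \sim \begin{cases} e^{-(w-E)^2/4} \, w^{-n-1}, & k \text{ even}, \\ e^{(w-E)^2/4} \, w^{n-1}, & k \text{ odd}, \end{cases}
\qquad |\arg w - \tfrac{k\pi}{2}| < \tfrac{3\pi}{4}. \]
These solutions are entire in $\lambda$, and the asymptotics are locally uniform in $\lambda$. We write $[Y,Z] = w(YZ' - Y'Z)$ and $\eps = (-1)^{n-1}$, and we define entire functions
\[ A(\lambda) = \lim_{w \to +\infty} \frac{q_\lambda(w)}{w^{n-1}} = [Y_0, U], \qquad
B(\lambda) = \lim_{w \to -\infty} \frac{q_\lambda(w)}{|w|^{n-1}} = \eps [Y_{\pm 2}, U]. \]
Note that $A(\mu_j) = \eps B(\mu_j) \neq 0$.

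The zeros $0 < a_1 < a_2 < \cdots$ of $A$ are the eigenvalues of the self-adjoint problem \eqref{SL} on $L^2(0,\infty)$, with $U$ bounded at $0$. At $\lambda = a_k$ we have $U = c_k Y_0$, and integrating $[U, \partial_\lambda U]' = -U^2$ gives
\begin{equation} \label{norm}
\int_0^\infty U^2 \, dw = - c_k A'(a_k).
\end{equation}
In particular the zeros are simple. Likewise $B$ has simple zeros $-b_k$, where the $b_k$ are the eigenvalues with $E$ replaced by $-E$. For every $\delta > 0$ we have $w(w+E)^2 \leq (1+\delta) w (w-E)^2 + O(1)$ on $(0,\infty)$. So the min-max principle gives
\begin{equation} \label{ab}
a_k < b_k, \qquad a_k / b_k \to 1.
\end{equation}

\begin{lemma} \label{commute}
If $\chi(\lambda) = 0$ or $A(\lambda) = 0$, then
\begin{equation} \label{boundary}
(\cL - \lambda) T q_\lambda = n! \, A(\lambda) \, \gamma(E - w).
\end{equation}
Moreover $T q_{a_k} = q_{a_k} / B(a_k)$ and $\prod_j B(\mu_j) = Z_n^{-1}$.
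\end{lemma}

\begin{proof}
Let $\mathcal M = -x \partial_x^2 + (n - 1 - Ex + x^2) \partial_x - (n-1) x + (n - \frac12) E$, and put $\phi(x) = x^n \int_0^\infty e^{-xv} q_\lambda(v) \, dv$. The Laplace transform turns $w$ into $-\partial_x$ and $w \partial_w$ into $-x\partial_x - 1$. On $wq'$, which vanishes at $0$, it turns $\partial_w$ into $x$. It follows that $\mathcal M \phi = \lambda \phi$. In both cases of the lemma, $\phi$ is entire and $\phi(0) = (n-1)! \, A(\lambda)$. Hence, as distributions,
\[ (\mathcal M - \lambda)(1_{x>0} \phi) = n \phi(0) \, \delta_0 . \]
Integration against $\gamma(E-w-x)$ turns $\partial_x$ into $-\partial_w$ and $x$ into $E - w - \partial_w$. So it turns $\mathcal M$ into $\cL$, and \eqref{boundary} follows.

For $\lambda = a_k$ we see that $T q_\lambda$ is an entire solution, and thus a multiple of $q_\lambda$. As $\phi(x) \sim x^{n-1}$ for $x \to +\infty$, we have $T q_\lambda \sim |w|^{n-1}$ for $w \to -\infty$. So the multiple is $1/B(a_k)$.

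Let $T_0$ be the operator on $\mathcal P_n$ obtained by integrating the polynomial $\phi$ over all of $\mathbb R$ in \eqref{Tdef}. The same argument gives $T_0 q_{\mu_j} = q_{\mu_j}/B(\mu_j)$. The leading term of $T_0 w^k$ is $k! \, (-w)^{n-1-k}$, so that $\det T_0 = Z_n$.
\end{proof}

\begin{theorem} \label{Hankel}
Let $n \geq 1$ and $L \geq 2$, and let $E > 0$ be such that $\chi$ has simple zeros. Then
\[ \mathbb P(\lmax < E) = \frac{(-1)^{n(n+1)/2}}{Z_n^{L+1}} \,
\det \left[ \sum_{k=1}^\infty \frac{a_k^{i+j}}{\chi(a_k) A'(a_k) B(a_k)^L} \right]_{i,j=0}^{n-1}. \]
\end{theorem}

\begin{proof}
The $q_{a_k}$ are an orthogonal basis of $L^2((0,\infty), e^{(w-E)^2/2} dw)$. Letting $w \to +\infty$ in $T q_{a_k} = q_{a_k}/B(a_k)$ we find
\[ \frac{n!}{\sqrt{2\pi}} \int_0^\infty q_{a_k}(v) \, dv = \frac{c_k}{B(a_k)}. \]
By \eqref{norm}, the coefficient of $q_{a_k}$ in $n! \, \gamma(E-w)$ is therefore $-1/(A'(a_k) B(a_k))$. The function $T q_{\mu_j}$ is smooth and has Gaussian decay, so it lies in the domain of $\cL$, and \eqref{boundary} gives its expansion. The expansion converges in $L^1(0,\infty)$, on which $T$ and $\Pi T$ are continuous.

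Let $p_i(\lambda) = \chi(\lambda) / (\chi'(\mu_i) (\lambda - \mu_i))$. Lagrange interpolation gives $\Pi q_\lambda = \sum_i p_i(\lambda) q_{\mu_i}$. We use the basis $q_{\mu_j}$ in Proposition \ref{transfer} and obtain
\begin{equation} \label{Mdet}
\mathbb P(\lmax < E) = \det \left[ A(\mu_j) B(\mu_j)^L \sum_{k} \frac{p_i(a_k)}{A'(a_k) B(a_k)^L (\mu_j - a_k)} \right]_{i,j=1}^n .
\end{equation}
Now write $(\mu_j - a_k)^{-1} = -\chi'(\mu_j) p_j(a_k) / \chi(a_k)$ and pass from the $p_i$ to monomials. The constant follows from $\prod_j \chi'(\mu_j) = (-1)^{n(n-1)/2} \Delta_n(\mu)^2$ and Lemma \ref{commute}.
\end{proof}

\section{Stokes multipliers} \label{sec:stokes}

Since $[Y_0, Y_{\pm1}] = [Y_{\pm2}, Y_{\pm1}] = 1$, there are entire functions $\sigma_0, \sigma_\pm$ of $\lambda$ with
\[ Y_1 - Y_{-1} = \sigma_0 Y_0, \qquad Y_{\pm2} = Y_0 + \sigma_\pm Y_{\pm1}. \]
They satisfy functional relations of the kind used in \cite{DDT}.

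\begin{lemma} \label{relations}
With $\kappa = 2\pi i \, e^{-E^2/2}$ we have
\begin{gather}
\sigma_+ Y_1 - \sigma_- Y_{-1} = \kappa \eps B U, \label{rel0} \\
\sigma_+ - \sigma_- = \kappa \eps A B, \qquad \sigma_0 \sigma_+ \sigma_- = \kappa \eps B (A - \eps B). \label{rel}
\end{gather}
\end{lemma}

\begin{proof}
The values of $Y_{\pm 2}$ on $\arg w = \pm \pi$ coincide. They have the form $c \, U \log |w|$ plus an entire function, where $c \, U(0)^2 = [U, Y_2] = -\eps B$. Hence $Y_2 - Y_{-2} = -2\pi i c \, U$, which is \eqref{rel0}. We take its bracket with $Y_0$ and with $Y_2$, and use $[Y_2, Y_{-1}] = 1 + \sigma_0 \sigma_+$.
\end{proof}

The cubic oscillator appears when we expand $V$ at its inflection point. Put
\begin{equation} \label{scaling}
\begin{gathered}
w_c = \tfrac23 E, \quad \lambda_c = V(w_c), \quad \alpha = (4 w_c)^{1/5}, \quad h = \frac{\alpha}{w_c}, \quad \tilde s = \frac{E^2 - 12 n}{3 \alpha^2}, \\
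w = w_c + \alpha x, \qquad \lambda = \lambda_c - \tfrac14 \alpha^3 z .
\end{gathered}
\end{equation}
Then \eqref{SL} is exactly
\begin{equation} \label{deformed}
\left( (1 + hx) \, y' \right)' = (x^3 - \tilde s x + z) \, y .
\end{equation}

\begin{lemma} \label{LG}
The functions $\sigma_0, \sigma_\pm, A, B$ have order at most $5/6$. If $n \to \infty$ with $h \to 0$ and $\tilde s \to s$, then there are constants $c(n)$ such that
\[ \sigma_0 / c(n) \to -i \, \cC, \qquad c(n) \, \sigma_\pm \to \mp i \, \cC_\pm \]
locally uniformly in $z$.
\end{lemma}

\begin{proof}
Write $p = 1 + hx$ and $Q = x^3 - \tilde s x + z$. The following estimates are uniform for bounded $h$ and $\tilde s$. On the ray $\arg x = 2\pi k/5$, $|k| \leq 2$, we have $|p| \geq c(1 + h|x|)$, and $\arg p$ lies between $0$ and $\arg x$. Let $|x| \geq \rho := M (1+|z|)^{1/3}$ with $M$ large. Then the argument of $\sqrt{Q/p} \, dx$ is within $2\pi/5 + \pi/20$ of $k\pi$, so that $\Re \int \sqrt{Q/p} \, dx$ is monotone along the ray. Also
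\[ (pQ)^{-1/4} \big( p \, ((pQ)^{-1/4})' \big)' = O(|x|^{-3}). \]
Thus the Liouville--Green approximation \cite[Chapter 6, Theorem 11.1]{Olv} applies to the recessive solution and its derivative, with relative error $O(|x|^{-2})$. Let
\[ \theta(x) = \int_0^x \frac{t^{3/2} - \frac12 \tilde s \, t^{-1/2}}{\sqrt{1 + ht}} \, dt,
\quad \text{so that} \quad \sqrt{Q/p} - \theta' = O\big( (1+|z|) \, |x|^{-3/2} \big). \]
We normalize the recessive solution $\tilde y_k$ by
\begin{equation} \label{LGnorm}
\tilde y_k = (p x^3)^{-1/4} \exp\big( -(-1)^k \theta(x) \big) \big( 1 + O(|x|^{-1/2}) \big),
\end{equation}
where the error is uniform for bounded $z$.

At $|x| = \rho$ both $\tilde y_k$ and $p \tilde y_k'$ are $\exp O(\rho^{5/2})$. By Gronwall's inequality for the vector $(\tilde y_k, \rho^{-3/2} p \tilde y_k')$, the same bound holds at $x = 0$. So the Wronskians of the $\tilde y_k$ have order at most $5/6$ in $z$. If $h \to 0$ and $\tilde s \to s$, then the $\tilde y_k$ are locally bounded. Every limit point solves \eqref{cubic} and satisfies \eqref{LGnorm} with $h = 0$. Hence $\tilde y_k \to y_k$.

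For $h > 0$ the $k$th ray ends in the sector $|\arg w - k\pi/2| < \pi/4$, so that $\tilde y_k$ is a multiple of $Y_k$. Since $\theta'$ and $(px^3)^{-1/4}$ have Laurent expansions at infinity, this multiple depends on $k$ only through its parity, and it does not depend on $z$. So the Stokes multipliers of the $\tilde y_k$ are $\sigma_0/c(n)$ and $c(n) \sigma_\pm$ for some constant $c(n)$. This proves the statements on $\sigma_0, \sigma_\pm$. The order of $A$ and $B$ follows from \eqref{rel}.
\end{proof}

By Hadamard's theorem,
\begin{equation} \label{products}
A(\lambda) = A(0) \prod_k \left(1 - \frac{\lambda}{a_k}\right), \qquad B(\lambda) = B(0) \prod_k \left(1 + \frac{\lambda}{b_k}\right).
\end{equation}
Here $A(0), B(0) > 0$, because $q_0 > 0$ on $\mathbb R$ by \eqref{SL}. Note that $|A|$ grows faster than any power of $|\lambda|$ in every half-plane $\Re \lambda \leq x$.

\section{Separation of zeros} \label{sec:zeros}

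We put
\[ \omega = \frac{\eps B}{A}, \qquad R = \frac{A - \eps B}{\chi}. \]
The function $R$ is entire. The next lemma keeps its zeros apart from those of $\chi$.

\begin{lemma} \label{zeros}
\begin{enumerate}
\item[(a)] For $\Re \lambda \leq 0$ we have $|\omega(\lambda)| \leq |\omega(0)| < 1$. For $x \geq 0$, the modulus $|\omega(x+iy)|$ is a decreasing function of $|y|$.
\item[(b)] Each $\mu_j$ is a simple zero of $A - \eps B$, and $\Re \mu_j < \lambda_c$.
\item[(c)] If $x > 0$, $|\omega(x)| < 1$ and $\Re \mu_j > x$ for some $j$, then $R$ has no zeros in $\Re \lambda \leq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $w > 0$ let $r_\pm = w \, \partial_w \log q_0(\pm w)$. Then $r_\pm(0) = 0$ and
\[ r_\pm' = - r_\pm^2/w - w r_\pm + (n-1) w \pm E (r_\pm + \tfrac12). \]
So $r_+ > 0$, and $r_+ > r_-$ for small $w$. At a first meeting point we would have $r_+' > r_-'$, which is impossible. Hence $q_0(w)/q_0(-w)$ increases and $B(0) < A(0)$. For $\Re \lambda \leq 0$ we have $|1 + \lambda/b_k| \leq |1 - \lambda/a_k|$, and the first claim follows.

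Let $m = \log(A/B)$ be the branch in the closed first quadrant that is real at $0$. There $|\lambda - a_k| < |\lambda + b_k|$, so \eqref{products} gives
\begin{equation} \label{mprime}
\Im m'(\lambda) < 0 \quad \text{if } \Im \lambda > 0, \qquad m''(\lambda) < 0 \quad \text{if } \Im \lambda = 0.
\end{equation}
The first inequality proves the second claim.

(b) Define the index of $\lambda$ in the closed first quadrant, and of $\bar\lambda$, by $\iota(\lambda) = -\frac1\pi \Im m(\lambda)$. It is positive off the real line. It equals $k$ on $(a_k, a_{k+1})$, where $a_0 = 0$. By (a) all zeros of $A - \eps B$ have $\Re \lambda > 0$. In the first quadrant they solve $m = -\pi i k$ with an integer $k \geq 0$, $k \equiv n-1 \bmod 2$.

By \eqref{mprime}, a difference quotient of $m$ between two points that are not both real has negative imaginary part. Also $\Re m$ is strictly concave on each interval $(a_k,a_{k+1})$, and decreasing on $(0,a_1)$. Counting multiplicities and conjugates, we thus find at most two zeros of each index $k \geq 1$, and at most one of index $0$. So at most $n$ zeros have index $\leq n-1$.

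On the other hand $\iota(\mu_j) \leq n-1$. Indeed, for real $\mu_j$ the index is the number of positive zeros of $q_{\mu_j}$, by Sturm's theorem. For $\Im \lambda > 0$ we have $\Im (w U' \bar U) = -\Im \lambda \int_0^w |U|^2$, so that $q_\lambda$ has no real zeros. By continuity from $\lambda = 0$, the decrease of $\arg q_\lambda$ along $\mathbb R$ equals $\pi \iota(\lambda)$. For a polynomial of degree $n-1$ this is at most $(n-1)\pi$.

We conclude that the zeros of index $\leq n-1$ are exactly the $\mu_j$, and that they are simple. For $\lambda = \mu_j$ the function $U$ decays on the imaginary $x$-axis. Multiplying \eqref{deformed} by $\bar U$, integrating along that axis and taking real parts, we get $\int |U'|^2 = \Re z \int |U|^2$. So $\Re z > 0$.

(c) Let $\lambda = x + \xi + iy$ with $y \geq 0$ be a zero of $A - \eps B$. By (a), $\xi \neq 0$. If $y > 0$, then the sign of the difference quotient between $\lambda$ and $x$ gives
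\[ \pi \xi \, (\iota(\lambda) - \iota(x)) > y \Re m(x) > 0. \]
If $y = 0$, then clearly $\xi (\iota(\lambda) - \iota(x)) \geq 0$. Hence a zero with $\xi < 0$ has $\iota(\lambda) \leq \iota(x) \leq \iota(\mu_j) \leq n-1$, and so it is not a zero of $R$.
\end{proof}

\begin{corollary} \label{local}
If $n \to \infty$ with $h \to 0$ and $\tilde s \to s$, then there are constants $d_n$ such that, locally uniformly in $z$,
\[ 1/\omega \to \cD, \qquad d_n \chi \to \cC, \qquad \frac{\eps R}{d_n B} \to -\cR . \]
\end{corollary}

\begin{proof}
We first show that $\sigma_0$ is a constant multiple of $\chi B$. At $\mu_j$ we have $U = A Y_{\pm 1}$, so $\sigma_0 = 0$. At a zero of $B$ we have $\sigma_\pm \neq 0$, since $\sigma_\pm = 0$ implies $A = \eps B$. So $\sigma_0 = 0$ there as well, by \eqref{rel}. Conversely, if $\sigma_0 = 0$ and $B \neq 0$, then $U$ is a multiple of $Y_1 = Y_{-1}$ by \eqref{rel0}. Then $q_\lambda = O(|w|^{n-1})$ in all directions, so that $\chi(\lambda) = 0$. All these zeros of $\sigma_0$ are simple by \eqref{rel} and Lemma \ref{zeros}(b), and Hadamard's theorem applies.

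By \eqref{rel}, Lemma \ref{LG} and \eqref{Ddef},
\[ c(n) \kappa B^2 = c(n) (\sigma_+ - \sigma_- - \sigma_0 \sigma_+ \sigma_-) \to i, \qquad c(n) \kappa \eps AB \to i \cD. \]
This gives $1/\omega \to \cD$ and $B/B(\lambda_c) \to 1$, and hence the second limit. The third follows from $\chi \cdot \eps R/B = 1/\omega - 1 \to -\cC\cR$.
\end{proof}

\section{A Fredholm determinant} \label{sec:fredholm}

We integrate along the level curves $\Gamma(x) = \{ \lambda : |B(\lambda)| = B(x) \}$, $x > 0$.

\begin{lemma} \label{level}
The function $\log B$ maps $\{ |B| > B(0) \}$ conformally onto a right half-plane. For $\lambda \in \Gamma(x)$ and $a \geq 0$ we have $\Re \lambda \leq x$ and $|\lambda - a| \geq |x - a|$.
\end{lemma}

\begin{proof}
Let $\lambda < 0$. For $v > 0$ write $U(-v) = U_0(v) u(v)$, where $U_0(v)$ is the value of $U(-v)$ for $\lambda = 0$. Then $U_0$ is positive and increasing, and $(v U_0^2 u')' = \lambda U_0^2 u$. It follows that the Sonin function $u^2 + v u'^2/|\lambda|$ decreases. So $|u| \leq 1$, and $|B| \leq B(0)$ on the negative axis.

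In the upper half-plane $\Im \log B > 0$ and $\Im (B'/B) < 0$. Hence $\log B$ is univalent on $\mathbb C \setminus (-\infty, 0]$. By \eqref{products}, $|\log B| \to \infty$ as $\lambda \to \infty$ in this domain. The map is therefore proper, and so it is onto.

On the upper half of $\Gamma(x)$, with parameter $\tau = \Im \log B$, we have $d\lambda/d\tau = iB/B'$. Thus $\Re \lambda$ decreases. Also $|\lambda - a|$ increases, since $(\lambda - a) B'/B = \sum_k (\lambda - a)/(\lambda + b_k)$ has positive imaginary part.
\end{proof}

We orient $\Gamma(x)$ upwards. By \eqref{products}, $\log B = O(1 + |\lambda|)$ where $|B| > B(0)$. So by Koebe's theorems, $|d\lambda/d\tau|$ and the reciprocal of the distance to a different level curve are $O((1+|\lambda|)^p)$, with an absolute exponent $p$. The integrals below then converge for $n \geq n_0$, where $n_0$ is an absolute constant.

\begin{proposition} \label{Fredholm}
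Let $n \geq n_0$ and $L \geq 2$. Suppose that $0 < x_1 < x_2 < x_3$, that $|\omega| \leq \frac12$ on $[x_1,x_3]$, and that $\Re \mu_j > x_3$ for some $j$. Let $\Sigma$ consist of $\Gamma(x_2)$ and a counterclockwise loop in $\Re \lambda \geq x_3$ around all such $\mu_j$. Put
\[ g = \frac{\eps B^{L+1}}{\chi}, \qquad \tilde f = \frac{1}{R B^L}. \]
Then $\mathbb P(\lmax < E)$ is the determinant of $I + \mathcal K$ on $L^2(\Sigma, |g \, d\nu|)$, where
\[ \mathcal K(\nu,\nu') \, d\nu' = \frac{g(\nu') \, d\nu'}{(2\pi i)^2} \int_{\Gamma(x_1)} \frac{\tilde f(\lambda) \, d\lambda}{(\nu - \lambda)(\nu' - \lambda)} . \]
\end{proposition}

\begin{proof}
\emph{Step 1.} By Lemma \ref{zeros}(a) we can choose $x_0 \in (0,x_1/2)$ such that $\sup |\omega| < 1$ on $\Re \lambda \leq 2x_0$. Put
\[ f = \frac{\chi}{A B^L}, \qquad \langle u, v \rangle = \frac{1}{2\pi i} \int_{\Gamma(x_0)} f u v \, d\lambda, \qquad e_j(\lambda) = \frac{1}{\mu_j - \lambda}. \]
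Note that $fg = \omega$ and $\tilde f = f/(1-\omega)$.

We evaluate $\langle e_i, e_j \rangle$ by moving the contour to the right. As a function of $\lambda^2$, the product $A(\lambda) A(-\lambda)$ has order less than $1/2$. By Wiman's theorem \cite{Lev}, $|A(x)| A(-x) \geq 1$ along a sequence $x \to \infty$. By \eqref{ab}, $\log A(-x) \sim \log B(x)$. So $|A(x)| B(x)^L$ grows faster than any power along this sequence. By Lemma \ref{level}, $|A(\lambda)| \geq |A(x)| \, (|\lambda|/2x)^k$ on $\Gamma(x)$ for every fixed $k$ and large $x$. Hence the integral over $\Gamma(x)$ tends to zero. Comparing the residues with \eqref{Mdet} we find
\begin{equation} \label{finiterank}
\mathbb P(\lmax < E) = \det \left[ \delta_{ij} + \langle e_i, e_j \rangle \operatorname{Res}_{\mu_j} g \right]_{i,j=1}^n .
\end{equation}

\emph{Step 2.} By Lemma \ref{level}, $|\omega| \leq \frac12$ on $\Gamma(x_2)$. Lemma \ref{zeros}(a) then shows that no $\mu_j$ lies between $\Gamma(x_2)$ and the line $\Re \lambda = x_3$. For $\lambda, \lambda'$ in the closure of $\Omega = \{ |B| < B(x_0) \}$, let $N_1$ and $N_0$ be the integrals
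\[ \frac{1}{2\pi i} \int \frac{g(\nu) \, d\nu}{(\nu - \lambda)(\nu - \lambda')} \]
over $\Sigma$ and $\Gamma(2x_0)$, respectively. Then $N_1 - N_0 = \sum_j e_j(\lambda) e_j(\lambda') \operatorname{Res}_{\mu_j} g$. Since $g$ is bounded and analytic to the left of $\Gamma(2x_0)$,
\[ N_0(\lambda, \lambda') = \frac{g(\lambda') - g(\lambda)}{\lambda' - \lambda}. \]

Let $\mathcal A$ be the algebra of bounded continuous functions on $\overline\Omega$ that are analytic in $\Omega$. Define
\[ (\mathsf N_i v)(\lambda) = \langle N_i(\lambda, \cdot), v \rangle, \qquad \tilde{\mathsf N}_1 v = \mathsf N_1 \left( \frac{v}{1-\omega} \right). \]
These operators have their range in $\mathcal A$, and we let them act on the closure of $\mathcal A$ in $L^2(\Gamma(x_0), |f \, d\lambda|)$. They are absolutely convergent integrals of rank one operators, hence of trace class. The right-hand side of \eqref{finiterank} is $\det(I + \mathsf N_1 - \mathsf N_0)$.

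\emph{Step 3.} In $\Omega$ the function $\omega$ decays faster than any power. For $v \in \mathcal A$, Cauchy's formula gives
\[ \mathsf N_0 v = \omega v - g \hat v \quad \text{in } \Omega, \qquad \hat v(\lambda) = \frac{1}{2\pi i} \int_{\Gamma(x_0)} \frac{f(\lambda') v(\lambda')}{\lambda' - \lambda} \, d\lambda'. \]
We pair this with $u \in \mathcal A$, after moving the contour to $\Gamma(x_0/2)$. The integral of $f u g \hat v = \omega u \hat v$ vanishes, so that
\[ \langle u, \mathsf N_0 v \rangle = \langle \omega u, v \rangle. \]
This has two consequences. First, $\tilde{\mathsf N}_1 (I - \mathsf N_0) = \mathsf N_1$. Second, $\mathsf N_0^{L+1} = 0$, because $f \omega^L = \pm \chi / A^{L+1}$ is analytic and rapidly decreasing in $\Omega$. Therefore
\[ \det(I + \mathsf N_1 - \mathsf N_0) = \det(I + \tilde{\mathsf N}_1) \det(I - \mathsf N_0) = \det(I + \tilde{\mathsf N}_1). \]
The operator $\tilde{\mathsf N}_1$ factors through $L^2(\Sigma, |g \, d\nu|)$. Exchanging the two factors gives $\mathcal K$, with $\Gamma(x_0)$ in place of $\Gamma(x_1)$. By Lemma \ref{zeros}(c) we may move this contour to $\Gamma(x_1)$.
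\end{proof}

\section{The critical limit} \label{sec:limit}

We prove \eqref{limit}, allowing $s$ on the left to be replaced by any sequence $s_n \to s$. Let $E = \sqrt{3n} \, (2 + s_n (12 n^4)^{-1/5})$. Since $\lmax$ has no atoms, we may perturb $s_n$ so that $\chi$ has simple zeros. In \eqref{scaling} we have $\alpha^2 \sim (256 n/3)^{1/5}$, $h \to 0$ and $\tilde s \to s$. So Corollary \ref{local} applies.

\begin{lemma} \label{speed}
We have $\varrho := \frac14 \alpha^3 B'(\lambda_c)/B(\lambda_c) \sim (3/(8n))^{1/5}$.
\end{lemma}

\begin{proof}
The sum $B'(\lambda_c)/B(\lambda_c) = \sum_k (\lambda_c + b_k)^{-1}$ is the trace of the Green function of $-(v y')' + k(v)^2 y/v$ on $(0,\infty)$, where $k(v)^2 = v (\lambda_c - V(-v))$. The function $k$ is increasing, and $k(v)^2 \sim \frac14 v (v + w_c)^3$ uniformly in $v$ as $n \to \infty$.

On the diagonal the Green function is $1/(m_1 + m_2)$. Here $m_1 = v y'/y > 0$ for the solution bounded at $0$, and $m_2 = -v y'/y > 0$ for the decaying solution. They satisfy
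\[ v m_1' = k^2 - m_1^2, \qquad v m_2' = m_2^2 - k^2 . \]
We have $m_2 \geq k$, since otherwise $m_2$ would become negative. In the variables $v/w_c$ and $m_i/w_c^2$, the right-hand sides acquire the large factor $w_c^2$. Positive solutions are attracted to $k$, forwards for $m_1$ and backwards for $m_2$. So $m_i/k \to 1$ for each fixed $v/w_c > 0$. By dominated convergence the trace is asymptotic to
\[ \int_0^\infty \frac{dv}{\sqrt{v (v+w_c)^3}} = \frac{2}{w_c}. \]
Hence $\varrho \sim 2/\alpha^2 \sim (3/(8n))^{1/5}$.
\end{proof}

\begin{proof}[Proof of \eqref{limit}]
\emph{Step 1: contours.} Define $z = \varphi_n(\zeta)$ by
\[ B(\lambda) = B(\lambda_c) \, e^{-\varrho \zeta}, \qquad \varphi_n(0) = 0. \]
Then $\varphi_n'(0) = 1$. By Lemma \ref{level} and the concavity of $\log B$, the map $\varphi_n$ is univalent on $\Re \zeta < 4\lambda_c/\alpha^3$. This bound tends to infinity, so $\varphi_n(\zeta) \to \zeta$ locally uniformly. By Lemma \ref{speed}, $(L+1) \varrho \to \ell$. From \eqref{products} and $|\arg(1+u)| \leq \pi |u|$ we also get
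\begin{equation} \label{zetaz}
|\Im \zeta| \leq \pi |z| .
\end{equation}

By Section \ref{sec:cubic} we can fix $0 < z_3 < z_2 < z_1$ such that $|\cD| > 3$ on $[z_3,z_1]$, and such that $\cC$ has a zero with real part less than $z_3$. We also fix a rectangle $-1 \leq \Re z \leq z_3$, $|\Im z| \leq Y$, with $|\cD| > 3$ on its horizontal sides. Let $x_1, x_2, x_3$ correspond to $z = \varphi_n(z_1), \varphi_n(z_2), z_3$.

For large $n$, Corollary \ref{local} shows that Proposition \ref{Fredholm} applies. By Lemma \ref{zeros}(a),(b) the boundary of the rectangle can serve as the loop, and the number of zeros inside it is bounded. Letting $n \to \infty$ in Lemma \ref{zeros}, we see that $\cR$ has no zeros in $\Re z > z_3$, and that all zeros of $\cC$ with $\Re z \leq z_2$ are inside the rectangle.

\emph{Step 2: decay along the contours.} Let $A_-$ and $\chi_-$ be the monic polynomials whose zeros are those of $A$ and $\chi$ in $\Re \lambda < x_3$. Put $A_+ = A/A_-$ and $\chi_+ = \chi/\chi_-$. By Lemma \ref{zeros}(c), the function
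\[ \Theta = (1 - \omega) \, A_- / \chi_- \]
is analytic and has no zeros in $\Re \lambda \leq x_3$. On the boundary line $|\omega| \leq \frac12$. Near infinity in the half-plane $|\omega|$ stays below a constant less than $1$, by Lemma \ref{zeros}(a) and because $m' \to 0$ in vertical strips. By the argument principle $A_-$ and $\chi_-$ have the same degree. Consequently $\log \Theta$ is bounded to the left of the line, and $\log(A_-/\chi_-)$ is bounded to its right. For $\Re \lambda < x_3$, Cauchy's formula now gives
\[ \left| \frac{\Theta'(\lambda)}{\Theta(\lambda)} \right|
= \left| \frac{1}{2\pi i} \int_{x_3 - i\infty}^{x_3 + i\infty} \frac{\log(1 - \omega(t))}{(t-\lambda)^2} \, dt \right|
\leq \frac{1}{2 (x_3 - \Re \lambda)} . \]

Let $\lambda \in \Gamma(x_j)$, $j = 1,2$. By Lemma \ref{level}, $\Re z - z_3$ is bounded below by a positive constant. Integrating the last bound we find that $|\Theta(\lambda)/\Theta(x_j)|^{\pm 1}$ is bounded by a fixed polynomial in $|z|$. The same is true for $|\chi_+(\lambda)/\chi_+(x_j)|^{\pm1}$.

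By Lemma \ref{level} again, every linear factor of $A_\pm(\lambda)/A_\pm(x_j)$ has modulus at least one. Since $\cD$ has infinitely many zeros on each half-axis, both $A_+$ and $A_-$ have any prescribed number of zeros in a bounded range of $z$, once $n$ is large. Finally
\[ \chi = (1-\omega) A_- \chi_+ / \Theta, \qquad R = A_+ \Theta / \chi_+ . \]
With \eqref{zetaz} we conclude that for every $k$ there is $c > 0$ such that, for all large $n$,
\begin{equation} \label{decay}
|d_n \chi| \geq c (1+|\zeta|)^k \text{ on } \Gamma(x_2), \qquad
\left| \frac{R}{d_n B} \right| \geq c (1+|\zeta|)^k \text{ on } \Gamma(x_1).
\end{equation}

\emph{Step 3: the limit.} We divide $g$, and multiply $\tilde f$, by the constant $\eps d_n B(\lambda_c)^{L+1}$. By Corollary \ref{local} they then tend to $e^{-\ell z}/\cC(z)$ and $-e^{\ell z}/\cR(z)$. Up to conjugation, $\mathcal K$ is a product of two Cauchy kernels weighted by $\sqrt{g}$ and $\sqrt{\smash[b]{\tilde f}}$.

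We parametrize $\Gamma(x_j)$ by the line $\Re \zeta = z_j$, and the loop by $z$. By Koebe's theorems, $|\varphi_n'|$ and the reciprocal distances between $\Gamma(x_1)$ and $\Sigma$ in the $z$-plane are bounded by a fixed polynomial in $|\zeta|$. By \eqref{decay} and dominated convergence, both factors converge in the Hilbert--Schmidt norm. In the limit we deform $\Sigma$ to the line $\Re z = -1$, using \eqref{Casym}. The change from $\lambda$ to $z$ reverses both orientations. So the probability tends to $\det(I - \mathcal K_\infty)$, where
\[ \mathcal K_\infty(\nu,\nu') = \frac{1}{(2\pi i)^2} \, \frac{e^{-\ell \nu'}}{\cC(\nu')}
\int_{z_1 - i\infty}^{z_1 + i\infty} \frac{e^{\ell z} \, dz}{\cR(z) (z - \nu)(z - \nu')}, \qquad \Re \nu = \Re \nu' = -1. \]

We insert $(z - \nu)^{-1} = \int_0^\infty e^{-u(z-\nu)} du$ twice and permute the factors cyclically. This replaces $\mathcal K_\infty$ by the product of the operators on $L^2(0,\infty)$ with kernels $g_\pm(\ell - u - v)$. Since $g_\pm$ vanish on the negative axis, the substitution $t = \ell - v$ gives \eqref{Fdef}.
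\end{proof}

\section{Tails} \label{sec:tails}

It remains to show that $F_\ell$ is a continuous distribution function. By \eqref{limit} it is nondecreasing in $s$, and by interlacing it is nonincreasing in $\ell$. It is continuous, because \eqref{limit} holds along every sequence $s_n \to s$.

\begin{proposition} \label{upper}
$F_\ell(s) \to 1$ as $s \to +\infty$.
\end{proposition}

\begin{proof}
By Wick's formula, $\mathbb E \Tr H^{2k} \leq L \sum_g n^{k+1-2g} \, U_g(k)$. Here $U_g(k)$ counts the rooted one-face maps of genus $g$ with $k$ edges and integer labels on the vertices, such that the root has label $0$ and adjacent labels differ by at most $1$. By \cite{CMS}, $2 U_g(k) = (k+2-2g) Q_g(k)$, where $Q_g(k)$ is the number of rooted maps of genus $g$ with $k$ edges. Hence
\[ \mathbb E \Tr H^{2k} \leq L n \, (12 n)^k J_k, \qquad J_k = \frac{2k+1}{12^k} \sum_g Q_g(k) \, n^{-2g}. \]
In terms of $J_k$, the recurrence of Carrell and Chapuy \cite{CC} reads
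\[ \frac{2k+2}{2k+1} J_k = \frac23 J_{k-1} + \frac{(2k-1)(2k-2)}{144 \, n^2} J_{k-2} + \frac1{24} \sum_{i+j = k-2} J_i J_j . \]
The genus zero part $J_k^0 \asymp (k+1)^{-3/2}$ satisfies the same recurrence without the middle term.

Let $\psi(k) = M k^{5/2} n^{-2}$. We claim that for a large absolute constant $M$ we have $J_k \leq J_k^0 e^{\psi(k)}$ as long as $\psi(k) \leq 1$. This is clear for $k \leq 1$. In the induction step the middle term is $O(k^{1/2} n^{-2} e^{\psi(k)})$. On the other hand, for $i,j \leq 3k/4$ we have $\psi(i) + \psi(j) \leq (3/4)^{3/2} \psi(k)$. So these terms of the sum fall short of $J_i^0 J_j^0 e^{\psi(k)}$ by a total of at least
\[ c \, k^{-2} \psi(k) e^{\psi(k)} = c M k^{1/2} n^{-2} e^{\psi(k)}, \]
with an absolute $c > 0$. This proves the claim.

Take $k = \lfloor (n^2/M)^{2/5} \rfloor$. Then $L n J_k$ stays bounded, and Markov's inequality gives $1 - F_\ell(s) = O(e^{-c's})$ for some $c' > 0$.
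\end{proof}

\begin{proposition}
$F_\ell(s) < 1$ for all $s$, and $F_\ell(s) \to 0$ as $s \to -\infty$.
\end{proposition}

\begin{proof}
Let $\Phi(z)$ be $\log \cR(z)$ or $\log \cC(-z)$. By \eqref{Casym}, $\Phi(z)$ is asymptotic to a positive multiple of $z^{5/6}$ in a sector wider than the right half-plane, and this relation can be differentiated. For small $t > 0$ we let the line in \eqref{gpm} pass through the large real saddle point $x$ with $\Phi'(x) = t$. Since $\Re z^{5/6}$ increases with $|\Im z|$, Laplace's method gives
\[ g_\pm(t) \sim \frac{e^{tx - \Phi(x)}}{\sqrt{2\pi |\Phi''(x)|}}, \qquad t \to 0+. \]
So $g_\pm$ have constant sign near $0$, and $\log |g_\pm(t)| \sim -c_\pm t^{-5}$ with $c_\pm > 0$.

On $L^2(0,t)$ we have $\Tr K_s = \int_0^t (t-u) g_+(u) g_-(u) \, du$ and $\|K_s\|_1 \leq t^2 \sup |g_+| \sup |g_-|$. Thus the trace is nonzero and dominates $\|K_s\|_1^2$ as $t \to 0$. Since $1 - F_t(s) = \Tr K_s + O(\|K_s\|_1^2)$, we get $F_t(s) \neq 1$ for small $t$. Hence $F_\ell(s) \leq F_t(s) < 1$.

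By Proposition \ref{upper}, $F_\ell$ is therefore not constant. The set $\{(H,E) : \lmax \leq E\}$ is convex, so Pr\'ekopa's theorem and \eqref{limit} show that $F_\ell$ is log-concave. A nondecreasing log-concave function that is not constant tends to $0$ at $-\infty$.
\end{proof}

This completes the proof of Theorem \ref{main}.

It is natural to expect that $F_\ell$, after rescaling, tends to the GUE Tracy--Widom law as $\ell \to 0$ and to the Gumbel law as $\ell \to \infty$. We do not prove this here. Nor do we treat other variance profiles, non-Gaussian entries or periodic boundary conditions.

\end{document}
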